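# The Exact Price of Truthfulness in Sparse Regression: A Spare-Dimension Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models are often trained on labels supplied by agents who care about the predictions they receive. Penalized median regression gives such agents no reason to lie, but it is statistically inefficient. We determine when this loss is necessary. Consider $s$-sparse regression with $n$ agents, $p$ Gaussian features and smooth symmetric noise, possibly heavy-tailed. We find the exact asymptotic minimax risk of group strategyproof mechanisms for every limit of $p/n$. For Gaussian noise it exceeds the unconstrained risk by the factor $\pi/2$ when $p\le n$, by $\pi n/(2p)$ when $n\le p\le \pi n/2$, and not at all for larger $p$. We then construct an individually strategyproof mechanism that attains the unconstrained risk as soon as $p\gg s^{5/3}n^{1/3}\log^4 n$. Protection against coalitions can therefore cost an arbitrarily large factor in problems where protection against individuals is free.

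## 1 Introduction

Training labels often come from parties with a stake in the fitted model. A store manager who reports demand, for instance, is affected by the forecast made for her store. A regression rule is *strategyproof* if no agent can improve her own prediction by misreporting her label. It is *group strategyproof* if no coalition can gain by misreporting [7, 9, 18].

The theory of such rules says little about sparse learning, for three reasons. 1) *Dimension.* The optimal worst-case approximation ratio grows linearly with the number of features [11]. 2) *Efficiency.* The standard truthful estimators respond to the signs of the residuals, whereas efficient estimators also use their sizes. 3) *Variable selection.* Thresholding or refitting a truthful estimator generally destroys truthfulness.

We study the model
$$y_i=x_i^{\mathsf T}\beta+e_i,\qquad i\in[n]=\{1,\dots,n\}. \tag{1}$$
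The features $x_i\in\mathbb R^p$ are public and standard Gaussian, and the label $y_i$ is private to agent $i$. The vector $\beta$ has at most $s$ nonzero entries, of unrestricted size. The noise has density $f$ and score $\varphi=-f'/f$. Write
$$L=\log(p/s),\qquad R=\frac{2sL}{n},\qquad I=\mathbb E\,\varphi(e_1)^2,\qquad I_0=4f(0)^2 .$$
Here $I$ is the Fisher information of a residual, and $I_0\le I$ is that of its sign. Without incentives, the minimax squared error is asymptotically $R/I$.

A natural truthful estimator is
$$\tilde\beta\in\arg\min_{b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n|y_i-x_i^{\mathsf T}b|+\lambda\|b\|_1, \tag{2}$$
with ties broken by least Euclidean norm. It is group strategyproof [7], and its squared error is of order $s\log(p)/n$ [2, 20]. These results do not show whether truthfulness has any statistical cost. This leads to the question: *what is the smallest risk of a truthful sparse regression rule, and do coalitions cost more than individuals?*

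Our answer has three parts.

- The minimax risk of group strategyproof mechanisms is asymptotically
$$\max\Big\{\frac1I,\ \frac{\min(1,n/p)}{I_0}\Big\}\,R .$$
This needs only $s/p\to0$ and $R\to0$. The lower bound covers all mechanisms, with no continuity, equivariance or computational restriction. The upper bound is attained in polynomial time.

- The minimax risk of strategyproof mechanisms is asymptotically $R/I$ whenever $p\gg s^{5/3}n^{1/3}\log^4n$. This includes problems with far fewer features than agents. The mechanism outputs one linear function, uses no payments, and is exactly truthful at every vector of labels.

- The second result rests on a way of cancelling each agent's influence on her own prediction using far fewer than $n$ irrelevant features. An exact identity gives the statistical cost of the cancellation.

### 1.1 Related Work

Moulin [15] characterized strategyproof rules for a scalar location, where strategyproofness and group strategyproofness coincide. Caragiannis, Procaccia and Shah [5] studied their statistical accuracy. Strategyproof regression was introduced by Perote and Perote-Peña [18] and by Dekel, Fischer and Procaccia [9]. Other work uses payments to compensate agents for effort or privacy loss [4, 8].

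Su and Candès [19] found the sharp unconstrained risk for Gaussian noise. We use their notion of risk and the standard block prior that appears in their lower bound. The factor $\pi/2$ is familiar from the sample median and from estimation with one-bit messages [12]. Our mechanisms see all labels exactly, so any restriction on information has to be derived from incentives. The likelihood that results has the form known as coarsening at random [10].

We borrow several other ideas. Comparing a penalized median loss with a least-squares surrogate follows [6, 13, 14]. The Newton step is the classical one-step estimator [3], combined with sample splitting and thresholding as in [17]. Absorbing a discrepancy in many weak directions comes from work on harmless interpolation [1, 16], which requires $p>n$.

The closest work is that of Chen, Podimata, Procaccia and Shah [7]. We adopt their model. They prove that regularized absolute-loss minimization is group strategyproof, construct impartial mechanisms that are additive in the labels, and raise the question of efficiency on stochastic data. Huang, Pan, Mitzenmacher, Tambe and Chen [11] recently obtained the tight deterministic worst-case ratio for squared loss, which is the dimension plus one. That ratio concerns training error on arbitrary labels and does not determine the risk in (1). To our knowledge, no lower bound beyond the unconstrained one was known for truthful sparse regression, and no truthful mechanism was known to attain that bound.

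Section 2 describes the mechanisms, Section 3 states their guarantees, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

We first define the incentive constraints and then give one mechanism for each.

### 2.1 Truthful Regression with Sparsity

Let $X$ be the matrix with rows $x_i^{\mathsf T}$. A *mechanism* is a measurable map $M(X,y)\in\mathbb R^p$, which may depend on $s$ and $f$. Agent $i$ cares only about her prediction $u_i=x_i^{\mathsf T}M(X,y)$. Her preference is single-peaked: on either side of her true label, a closer prediction is strictly better. Comparisons across the two sides are arbitrary.

A mechanism is *strategyproof* (SP) if no agent strictly gains by changing her report. It is *group strategyproof* (GSP) if no coalition can change its reports so that all members weakly gain and one strictly gains. Both must hold for all labels and all single-peaked preferences. A mechanism is *impartial* if $u_i$ does not depend on $y_i$, for every $i$. Impartial mechanisms are SP.

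The loss is $\|M-\beta\|_2^2$, the mean squared error of the fitted function at a fresh feature vector. The *minimax constant* of a class of mechanisms is the infimum of all $c$ such that some sequence of mechanisms in the class satisfies
$$\sup_{\|\beta\|_0\le s}\mathbb P_\beta\big(\|M-\beta\|_2^2>cR\big)\to0. \tag{3}$$
We write $c_{\rm all}\le c_{\rm SP}\le c_{\rm GSP}$ for the constants of all, SP and GSP mechanisms.

### 2.2 Median Fit with a Newton Completion

Fix $\varepsilon\in(0,1)$ and take $\lambda=(1+\varepsilon)\sqrt{2L/n}$ in (2). For a set $A$ of $m$ agents, define a pilot estimate $\theta^A$ as follows. Solve (2) on $A$ alone, with $m$ replacing $n$ also in $\lambda$, and keep the $s$ entries of largest magnitude. A disjoint set $N$ of agents then supplies one Newton step,
$$z^A=\theta^A+\frac1{I|N|}\sum_{i\in N}\varphi_i^A\,x_i,\qquad \varphi_i^A=\varphi(y_i-x_i^{\mathsf T}\theta^A). \tag{4}$$
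Put $t_*=\sqrt{2L/(nI)}$. Let $\eta$ be the continuous odd function that vanishes on $[0,(1+2\varepsilon)t_*]$, equals the identity on $[(1+3\varepsilon)t_*,\infty)$, and is linear in between. We apply it coordinatewise.

The estimator $\eta(z^A)$ is efficient but is not designed to be truthful. Agents are indifferent to the component of the output in the kernel of $X$, so we use it only there.

> **Algorithm 1 (group strategyproof mechanism).**
> 1. Compute $\tilde\beta$ from (2).
> 2. Let $A$ be the first $m=\lceil n\sqrt R\rceil$ agents and $N$ the rest. Compute $z^A$.
> 3. With $P$ the orthogonal projection onto the row space of $X$, output $P\tilde\beta+(\mathrm{Id}-P)\,\eta(z^A)$.

### 2.3 Polynomial Surrogate and Cancellation

When $p\le n$ the kernel is trivial, and for $p<n$ we cannot prescribe all $n$ predictions. Instead we write the estimator as a sum of terms that each involve few agents, and correct each term separately. Set
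$$\ell=\lceil2\log_2n\rceil,\quad m=\lceil \ell^4(ns^2)^{1/3}\rceil,\quad \tau=n^{-1/2},$$
$$\omega=2\ell/\tau,\quad \rho=\ell\sqrt{s/m},\quad D=\lceil3\rho\omega\rceil+2\ell .$$
Let $K$ be the probability density proportional to the Jackson kernel $\mathrm{sinc}(t/\tau)^{2\ell}$, where $\mathrm{sinc}\,t=\sin t/t$. Let $q(\cdot\,;t_0)$ be the Taylor polynomial of degree $D$ of $\eta*K$ at $t_0$. Our surrogate for $\eta(z^A)$ has coordinates
$$G^A_j=q(z_j^A;\theta^A_j).$$
It is a polynomial of degree at most $D$ in the variables $(\varphi_i^A)_{i\in N}$. For $V\subseteq N$, let $G_V^A$ be the sum of the monomials of the vector $G^A$ whose set of variables is exactly $V$. Then $G^A=\sum_{|V|\le D}G^A_V$, and $G_V^A$ uses only the labels in $A\cup V$.

> **Algorithm 2 (impartial mechanism).**
> 1. Let $J$ be the positions of the $4m+1$ largest entries of $x_1$. Write $w_i$ and $\bar x_i$ for the parts of $x_i$ inside and outside $J$.
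> 2. Split agents $2,\dots,n$ into fixed sets $A$ and $B$ of size $m$ and a remainder $N$. Using only the features $\bar x_i$, form $G^A$ and $G^B$.
> 3. For each $V\subseteq N$ with $|V|\le D$, let $c_V\in\mathbb R^J$ be the least-norm solution of
> $$w_i^{\mathsf T}c_V=\begin{cases}-\bar x_i^{\mathsf T}G_V^A,& i\in V,\\ \bar x_i^{\mathsf T}(G_V^B-G_V^A),& i\in A,\\ 0,& i\in B.\end{cases} \tag{5}$$
> 4. Output $G^A$ on the coordinates outside $J$ and $\sum_Vc_V$ on $J$.

Under the assumptions of Theorem 2 below, $D\le m$ for large $n$. Each system (5) then has linearly independent rows almost surely. On the null set of remaining designs we output zero.

**Remark 1.** Terms involving few agents are unavoidable. A mechanism is impartial if and only if $M(y)=\sum_{V\subseteq[n]}M_V(y_V)$ with $x_i^{\mathsf T}M_V=0$ for all $i\in V$. Sufficiency is immediate. For necessity take $M_V=\sum_{Q\subseteq V}(-1)^{|V\setminus Q|}M(y_Q,0)$ and pair $Q$ with $Q\cup\{i\}$. For features in general position, $M_V$ must therefore vanish when $|V|\ge p$.

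## 3 Theoretical Results

From now on $\|\cdot\|$ denotes the Euclidean or spectral norm. Limits are taken as $n\to\infty$, with $p$ and $s\ge1$ depending on $n$.

### 3.1 Technical Assumptions

**Assumption 1.** The $x_i\sim N(0,\mathrm{Id}_p)$ and $e_i\sim f$ are all independent. The density $f$ is fixed, positive and symmetric, and $\varphi'$, $\varphi''$ and $\varphi'''$ exist and are bounded.

**Assumption 2.** We have $s/p\to0$, $R\to0$ and $p/n\to\gamma\in[0,\infty]$. We write $\vartheta=\min(1,1/\gamma)$.

**Assumption 3.** We have $s^{5/3}n^{1/3}\log^4n=o(p)$.

Assumption 1 requires no moments of the noise. It covers the Gaussian, logistic, Student and Cauchy laws. Assumption 2 is the usual regime for sharp sparse asymptotics. Assumption 3 provides enough irrelevant features for Algorithm 2 and is needed only for that algorithm.

### 3.2 Incentive Properties

**Proposition 1.** *Algorithm 1 is GSP, and Algorithm 2 is impartial.*

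These properties hold at every vector of labels, whether or not it follows model (1).

### 3.3 Statistical Properties

**Theorem 1.** *Under Assumptions 1 and 2,*
$$c_{\rm all}=\frac1I,\qquad c_{\rm GSP}=\max\Big\{\frac1I,\frac{\vartheta}{I_0}\Big\}.$$
*Algorithm 1 satisfies (3) for every $c>(1+3\varepsilon)^2c_{\rm GSP}$. For every $c<c_{\rm GSP}$ and every sequence of GSP mechanisms, the supremum in (3) tends to one.*

There are two transitions, at $\gamma=1$ and at $\gamma=I/I_0$. For Gaussian noise,
$$\frac{c_{\rm GSP}}{c_{\rm all}}=\begin{cases}\pi/2,&\gamma\le1,\\ \pi/(2\gamma),&1\le\gamma\le\pi/2,\\ 1,&\gamma\ge\pi/2.\end{cases}$$
The maximum reflects two kinds of hard signal. Coefficients slightly below $\sqrt{2L/(nI)}$ cannot be located at all. Coefficients slightly below $\sqrt{2L/(nI_0)}$ cannot be located from the predictions of an accurate GSP mechanism. They are lost in the row space of $X$, which carries a fraction $\vartheta$ of their squared norm.

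**Theorem 2.** *Under Assumptions 1–3 with $\gamma<\infty$, Algorithm 2 satisfies (3) for every $c>(1+3\varepsilon)^2/I$. Consequently, under Assumptions 1 and 2, we have $c_{\rm SP}=1/I$ whenever Assumption 3 holds or $\gamma\ge I/I_0$.*

For $s=n^{o(1)}$, it suffices to have $n^{1/3+o(1)}$ features. The two theorems together separate the incentive notions.

**Corollary 1.** *Under Assumptions 1–3 with $\gamma\le1$, we have $c_{\rm GSP}/c_{\rm SP}=I/I_0$.*

The ratio is $\pi/2$ for Gaussian noise and $\pi^2/8$ for Cauchy noise. For an equal mixture of $N(\mu,1)$ and $N(-\mu,1)$, we have $I\ge1/(1+\mu^2)$ and $I_0=(2/\pi)e^{-\mu^2}$. The ratio can thus be arbitrarily large.

## 4 Conclusion

We determined the sharp minimax risk of group strategyproof sparse regression at every aspect ratio. We also showed that individual strategyproofness has no first-order cost once there are moderately many irrelevant features.

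Some questions remain open. If $\gamma<I/I_0$ and Assumption 3 fails, we know only that $1/I\le c_{\rm SP}\le c_{\rm GSP}$. Algorithm 2 enumerates subsets and does not run in polynomial time. Both mechanisms use knowledge of $s$ and $f$.

## Supplementary Material

### A. Conventions

Constants $C$ may depend on $f$, on $\varepsilon$, and on $\gamma$ when it is finite. "Whp" means with probability tending to one. Upper bounds are proved along an arbitrary sequence of $s$-sparse vectors $\beta$, which gives the uniformity in (3). We write $S$ for the support of $\beta$ and $F$ for the distribution function of $f$. Note that $L\to\infty$, so $s/n=o(R)$.

Let $C_0=\sup|\varphi'|$. Taylor's theorem gives
$$f(e-t)\ge f(e)\exp\{t\varphi(e)-C_0t^2/2\}.$$
Integrating in $e$ shows that $\varphi(e_1)$ is sub-Gaussian, and integrating in $t$ shows that $f$ is bounded. Integration by parts gives $\mathbb E\varphi'(e_1)=I$. Also $2f(0)=\mathbb E[\varphi(e_1)\operatorname{sgn}e_1]$, so $I_0\le I$.

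For a standard normal variable $\xi$ and $t\ge0$,
$$\mathbb P(|\xi|>t)\le e^{-t^2/2},\qquad \mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}. \tag{6}$$
Hence a standard Gaussian vector $\xi$ of dimension at most $p$ satisfies
$$\langle\xi,v\rangle\le\sqrt{2L}\,\|v\|_1+\zeta\|v\|\quad\text{for all }v,\qquad \mathbb E\zeta^2\le s, \tag{7}$$
where $\zeta^2=\sum_j(|\xi_j|-\sqrt{2L})_+^2$. Finally, for deterministic unit vectors $v$,
$$\|Pv\|^2\to\vartheta\quad\text{in probability}. \tag{8}$$
Indeed, $P=\mathrm{Id}$ if $p\le n$, and otherwise $\|Pv\|^2\sim\mathrm{Beta}(n/2,(p-n)/2)$.

### B. Proof of Proposition 1

We use Theorem 1 of [7]: minimizing a weighted absolute loss plus a convex regularizer over a convex class, with ties broken by a strictly convex function, is GSP when the weights, regularizer and tie-breaking function do not depend on the reports. So $\tilde\beta$ is GSP. Since $XP=X$, Algorithm 1 gives every agent the same prediction as $\tilde\beta$.

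In Algorithm 2, the label of agent 1 is unused. By (5), an agent $i\in A$ receives $\bar x_i^{\mathsf T}G^B$, which uses no label in $A$. An agent $i\in B$ receives $\bar x_i^{\mathsf T}G^A$, which uses no label in $B$. An agent $i\in N$ receives $\sum_V(\bar x_i^{\mathsf T}G_V^A+w_i^{\mathsf T}c_V)$. The terms with $i\in V$ vanish, and the others do not involve $y_i$. ∎

### C. Upper Bounds in Theorem 1

**Lemma 1.** *Let $b_j=\operatorname{sgn}(\beta_j)(|\beta_j|-\lambda/\sqrt{I_0})_+$. Then $\|\tilde\beta-b\|^2=o_{\mathbb P}(R)$.*

*Proof.* Put $d=\beta-b$ and $r_i=y_i-x_i^{\mathsf T}b=x_i^{\mathsf T}d+e_i$. The vector $d$ is supported on $S$, and $\|d\|^2=O(R)$. Moreover $\sqrt{I_0}\,d_j$ is a subgradient of $\lambda|\cdot|$ at $b_j$.

Let $g=n^{-1}\sum_i\operatorname{sgn}(r_i)x_i$. Gaussian integration by parts gives
$$\mathbb Eg=2\,\mathbb Ef(x_1^{\mathsf T}d)\,d=(\sqrt{I_0}+o(1))\,d.$$
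Each coordinate of $g$ has variance at most $1/n$, so $\|g_S-\sqrt{I_0}\,d_S\|=o_{\mathbb P}(\sqrt R)$. The vector $\sqrt n\,g_{S^c}$ is standard Gaussian.

For $r\ne0$ we have $|r-t|-|r|=-\operatorname{sgn}(r)t+2(\operatorname{sgn}(r)t-|r|)_+$. Together with (7), this shows that moving from $b$ to $b+w$ increases the objective in (2) by at least
$$\Gamma(w)+\varepsilon\sqrt{2L/n}\,\|w_{S^c}\|_1-o_{\mathbb P}(\sqrt R)\|w\|, \tag{9}$$
uniformly in $w$, where
$$\Gamma(w)=\frac2n\sum_i\big(\operatorname{sgn}(r_i)x_i^{\mathsf T}w-|r_i|\big)_+.$$

Fix $\kappa>0$ and put $t=\kappa\sqrt R$. By convexity, it suffices to show that whp (9) is positive for all $w=tv$ with $\|v\|=1$. If $\|v_{S^c}\|_1>\sqrt s$, the middle term exceeds $\varepsilon\sqrt R\,t$, which is enough. For the remaining $v$, use
$$\Gamma(tv)\ge\frac{2t}n\sum_i\mathbf 1\{|r_i|\le t\}\big(\operatorname{sgn}(r_i)x_i^{\mathsf T}v-1\big)_+ . \tag{10}$$
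Given $x_i$ with $|x_i^{\mathsf T}d|\le1$, the event $0<r_i\le t$ has probability at least $t\min_{[-2,2]}f$. Since $\|d\|\to0$, each summand has mean at least $c_1t$ for a constant $c_1>0$, uniformly in $v$.

By symmetrization and contraction, the expected largest shortfall of the sum below its mean is at most $2\,\mathbb E\sup_v\langle Y,v\rangle$. Here $Y=\sum_i\pm\mathbf 1\{|r_i|\le t\}x_i$, with independent random signs. Since $\mathbb P(|r_i|\le t\mid x_i)\le Ct$, we have $\mathbb E\|Y_S\|^2\le Cnts$. Given the residuals, $Y_{S^c}$ is isotropic Gaussian, and its coordinate variance has mean at most $Cnt$. By (7), the expected shortfall is at most $C\sqrt{nt\,sL}$.

This is $o(nt)$, because $sL/(nt)=\sqrt R/(2\kappa)$. So whp (10) is at least $c_1t^2$ for all the remaining $v$, and (9) is positive. ∎

**Lemma 2.** *Suppose $m=o(n)$, $(sL/m)^3=o(R)$ and $|N|/n\to1$. Put $T=S\cup\operatorname{supp}\theta^A$ and $U^A=T\cup\{j:|z_j^A|>(1+\varepsilon)t_*\}$. Then $\|\eta(z^A)-\eta(\beta)\|^2=o_{\mathbb P}(R)$, and whp*
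$$|U^A|\le3s,\qquad \|\theta^A-\beta\|+\|z^A-\theta^A\|_\infty\le C\sqrt{sL/m}.$$

*Proof.* Apply Lemma 1 with sample size $m$. Passing to the nearest $s$-sparse vector at most doubles the error. So $\delta=\beta-\theta^A$ satisfies $\|\delta\|\le C\sqrt{sL/m}$ whp. Condition on such a pilot.

Gaussian integration by parts gives
$$\mathbb Ez^A=\theta^A+I^{-1}\,\mathbb E\varphi'(e_i+x_i^{\mathsf T}\delta)\,\delta.$$
As $\varphi'''$ is bounded and $x_i^{\mathsf T}\delta$ is centered, the expectation on the right is $I+O(\|\delta\|^2)$. The bias therefore has squared norm $O(\|\delta\|^6)=o(R)$. Each coordinate has variance at most $C/n$, so $\|(z^A-\beta)_T\|^2=o_{\mathbb P}(R)$.

Given also the $\varphi_i^A$, the coordinates $z_j^A$ with $j\notin T$ are centered Gaussian with variance $\sum_i(\varphi_i^A)^2/(I|N|)^2$. Whp this variance is at most $(1+\varepsilon)/(nI)$. In that case (6) shows that the expected number of these coordinates in $U^A$ is at most $pe^{-(1+\varepsilon)L}=o(s)$, and that
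$$\sum_{j\notin T}\big(|z_j^A|-(1+\varepsilon)t_*\big)_+^2=O_{\mathbb P}(s/n).$$
All claims follow, since $\eta$ is $C$-Lipschitz and vanishes for $|t|\le(1+\varepsilon)t_*$. ∎

Both lemmas remain valid, with the same $L$, if a fixed set of columns outside $S$ is deleted. Their proofs use $p$ only as an upper bound on the number of columns.

*Proof of the upper bounds.* We have
$$|\eta(\beta_j)-\beta_j|\le|\beta_j|\,\mathbf 1\{|\beta_j|\le(1+3\varepsilon)t_*\},\qquad\text{so}\qquad \|\eta(\beta)-\beta\|^2\le(1+3\varepsilon)^2R/I. \tag{11}$$
Since $\varepsilon$ is arbitrary, Lemma 2 gives $c_{\rm all}\le1/I$.

The choice $m=\lceil n\sqrt R\rceil$ meets the conditions of Lemma 2. By orthogonality, both lemmas and (8), the loss of Algorithm 1 is
$$\sum_{j\in S}\Big[\vartheta(b_j-\beta_j)^2+(1-\vartheta)(\eta(\beta_j)-\beta_j)^2\Big]+o_{\mathbb P}(R).$$
If $|\beta_j|\le(1+3\varepsilon)t_*$, the $j$th term is at most $\beta_j^2$. Otherwise it is at most $\vartheta\lambda^2/I_0$. The sum is therefore at most $(1+3\varepsilon)^2\max\{1/I,\vartheta/I_0\}R$. ∎

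### D. Lower Bounds in Theorem 1

Fix $X$ and a GSP mechanism. Write $u(y)=XM(X,y)$ and $\sigma(y)=\operatorname{sgn}(y-u(y))\in\{-1,0,1\}^n$, and let $Z=\{i:\sigma_i=0\}$. We call $(\sigma,y_Z)$ the *transcript*.

**Lemma 3.** *The transcript determines $u$. With respect to a measure that does not depend on $\beta$, its density is*
$$\prod_{i\in Z}f(y_i-x_i^{\mathsf T}\beta)\prod_{i\notin Z}F\big(\sigma_i(x_i^{\mathsf T}\beta-u_i)\big). \tag{12}$$

*Proof.* We first show that
$$\operatorname{sgn}(y'-u(y))=\sigma(y)\quad\Longrightarrow\quad u(y')=u(y). \tag{13}$$
It suffices to change one label at a time. Write $u=u(y)$ and $u'=u(y')$. Suppose that only label $i$ changes and that $y_i,y_i'>u_i$; the other case is symmetric.

If $u_i'>u_i$, some preference with peak $y_i$ strictly prefers $u_i'$. If $u_i'<u_i$, every preference with peak $y_i'$ strictly prefers $u_i$. Both contradict SP, so $u_i'=u_i$. If $u_j'\ne u_j$ for another agent $j$, give her a preference that is not indifferent between these values. The coalition $\{i,j\}$ then manipulates either from $y$ to $y'$ or from $y'$ to $y$. This proves (13).

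Now suppose $y$ and $y'$ have the same transcript. For large $t$, (13) applies from both of them to the vector $(y_Z,t\sigma_{Z^c})$. Hence $u(y)=u(y')$. Letting $t\to\infty$ through the integers also shows that the set of attainable transcripts, and $u$ as a function on it, are measurable.

By (13), the label vectors with a given attainable transcript are exactly those with the given $y_Z$ and with $\sigma_i(y_i-u_i)>0$ for all $i\notin Z$. Integrating out the latter coordinates and using the symmetry of $f$ gives (12). ∎

We treat two cases together.

- **Case (a).** The transcript is all of $y$. Then (12) holds with $Z=[n]$, and we put $I_*=I$.
- **Case (b).** The transcript is that of a GSP mechanism, and we put $I_*=I_0$.

Take disjoint blocks $\mathcal B_1,\dots,\mathcal B_s\subseteq[p]$ of size $\lfloor p/s\rfloor\ge e^L/2$. Draw $j_k$ uniformly from $\mathcal B_k$, independently of each other and of $X$. Set
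$$\beta=a\sum_{k=1}^s\mathbf e_{j_k},\qquad a^2=(1-\varepsilon)\frac{2L}{nI_*},$$
where $\mathbf e_j$ is a coordinate vector. Note that $a\to0$. Probabilities in this section include this prior.

**Lemma 4.** *Let $v$ be a function of $X$ and the transcript. Let $\mathcal E$ be an event on which $\|v\|\le2a\sqrt s$ and, in case (b), $\|u-X\beta\|^2\le CnR$. Then $\mathbf 1_{\mathcal E}\langle v,\beta\rangle=o_{\mathbb P}(sa^2)$.*

*Proof.* Fix a block $k$ and let $\beta^0=\beta-a\mathbf e_{j_k}$. For $j\in\mathcal B_k$, let $g_j(t)$ be the logarithm of (12) at $\beta^0+t\mathbf e_j$, and put $\Lambda_j=\exp\{g_j(a)-g_j(0)\}$. In the first two steps we condition on $\beta$ and take $j=j_k$. All bounds are uniform in $k$ and $\beta$.

*Step 1: curvature.* We claim that on $\mathcal E$, outside an event of probability $o(1)$,
$$-g_j''(t)\le(1+\varepsilon/4)\,nI_*\qquad\text{for all }t\in[0,2a]. \tag{14}$$
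In case (a), $-g_j''(t)=\sum_ix_{ij}^2\varphi'(e_i-(t-a)x_{ij})$. This differs from $\sum_ix_{ij}^2\varphi'(e_i)$ by at most $Ca\sum_i|x_{ij}|^3$, so the law of large numbers gives (14).

In case (b), let $h=-(\log F)''$. This function is continuous, and $h(0)=I_0$ because $f'(0)=0$. Also $h\le C_0$, because
$$F(t)e^{C_0t^2/2}=\int_{-\infty}^0f(t+r)e^{C_0t^2/2}\,dr$$
is a mixture of log-convex functions of $t$. Thus each agent contributes at most $C_0x_{ij}^2$ to $-g_j''(t)$.

For fixed $\nu>0$, call $i$ exceptional if $|u_i-x_i^{\mathsf T}\beta|>\nu$, or $|e_i|\le\nu$, or $a|x_{ij}|>\nu$. Every other agent lies outside $Z$ and contributes at most $x_{ij}^2\max_{[-2\nu,2\nu]}h$. On $\mathcal E$ there are at most $(C\nu+o_{\mathbb P}(1))n$ exceptional agents. By Cauchy–Schwarz, they contribute at most $(C\sqrt\nu+o_{\mathbb P}(1))n$ in total. A small enough $\nu$ gives (14).

*Step 2: the likelihood ratio.* Put $\mu=\varepsilon/4$. Under (14), the function $g_j(t)+(1+\mu)nI_*t^2/2$ is convex on $[0,2a]$. Comparing its values at $0$, $a$ and $a+\mu a$ gives
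$$g_j(a+\mu a)-g_j(a)\ge\mu\big[\log\Lambda_j-(1+\mu)^2(1-\varepsilon)L\big]\ge\mu\big[\log\Lambda_j-(1-\varepsilon/2)L\big].$$
The exponential of the left side is a likelihood ratio, so it has mean one under $\beta$. Markov's inequality yields
$$\mathbb P\big(\mathcal E,\ \Lambda_{j_k}>e^{(1-\varepsilon/4)L}\big)\le e^{-\varepsilon^2L/16}+o(1)=o(1). \tag{15}$$

*Step 3: few coefficients are located.* Fix $\kappa>0$ and let $T=\{j:|v_j|>\kappa a\}$. Condition on $\beta^0$, average over $j_k$, and change measure to the law of the transcript under $\beta^0$. This gives
$$\mathbb P\big(j_k\in T,\ |T\cap\mathcal B_k|\le L,\ \Lambda_{j_k}\le e^{(1-\varepsilon/4)L}\big)\le\frac{Le^{(1-\varepsilon/4)L}}{\lfloor p/s\rfloor}=o(1).$$
On $\mathcal E$ we have $|T|\le4s/\kappa^2$, so at most $4s/(\kappa^2L)$ blocks have $|T\cap\mathcal B_k|>L$. Together with (15), this gives $\mathbb E[\mathbf 1_{\mathcal E}|T\cap S|]=o(s)$. Finally, on $\mathcal E$,
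$$|\langle v,\beta\rangle|\le\kappa sa^2+2a^2\sqrt{s\,|T\cap S|}.$$
Since $\kappa$ is arbitrary, the lemma follows. ∎

*Proof of the lower bounds.* For an arbitrary mechanism, use case (a) with $v=M$. If $\|M-\beta\|^2\le(1-\varepsilon)sa^2$, then $\|v\|\le2a\sqrt s$ and $2\langle v,\beta\rangle\ge\varepsilon sa^2$. By Lemma 4 this has probability $o(1)$. So whp the loss exceeds $(1-\varepsilon)^2R/I$.

For a GSP mechanism and $\gamma<\infty$, use case (b) with $v=PM=X^+u$, where $X^+$ is the pseudoinverse. Let $\mathcal E$ be the event that
$$\|M-\beta\|^2\le(1-\varepsilon)\vartheta sa^2,\qquad \|X\|^2\le Cn,\qquad \|P\beta\|^2\ge(1-\varepsilon/2)\vartheta sa^2 .$$
The last two conditions hold whp. The event $\mathcal E$ meets the requirements of Lemma 4, and on it
$$2\langle v,\beta\rangle\ge\|P\beta\|^2-\|P(M-\beta)\|^2\ge\varepsilon\vartheta sa^2/2 .$$
Hence $\mathbb P(\mathcal E)\to0$, and whp the loss exceeds $(1-\varepsilon)^2\vartheta R/I_0$.

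A supremum over $\beta$ is at least the average under the prior, and $\varepsilon$ is arbitrary. This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

The individual corrections $c_V$ need not be small. The next identity accounts exactly for the cancellation among them.

**Lemma 5.** *Let $H$ and $N$ be disjoint sets with $|H|=2m$, and let $D\le m$. Let the $w_i$ be independent standard Gaussian vectors in $\mathbb R^{4m+1}$. For each $V\subseteq N$ with $|V|\le D$, fix numbers $b_{V,i}$ that vanish for $i\notin H\cup V$. Let $c_V$ be the least-norm solution of $w_i^{\mathsf T}c_V=b_{V,i}$ for $i\in H\cup V$. Then*
$$\mathbb E\Big\|\sum_Vc_V\Big\|^2=\sum_{i\in H\cup N}\ \sum_{Q\subseteq N,\,|Q|\le D}\frac{|Q|!}{2m(2m-1)\cdots(2m-|Q|)}\Big(\sum_{V\supseteq Q}b_{V,i}\Big)^2. \tag{16}$$

*Proof.* Let $(w_i^V)_{i\in H\cup V}$ be the dual basis of $(w_i)_{i\in H\cup V}$ within their span. Then $c_V=\sum_ib_{V,i}w_i^V$. The squared distance of $w_i$ from the span of the other vectors is $\|w_i^V\|^{-2}$, which is chi-squared with $2m+2-|V|$ degrees of freedom. Hence $\mathbb E\|w_i^V\|^2=1/(2m-|V|)$.

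Let $i\ne i'$. Replacing $w_i$ by $-w_i$ negates $w_i^V$ and fixes $w_{i'}^{V'}$. So $\mathbb E\langle w_i^V,w_{i'}^{V'}\rangle=0$.

Now let $i\in H\cup(V\cap V')$, and condition on the vectors indexed by $H\cup(V\cap V')$. Then $w_i^V$ and $w_i^{V'}$ are independent. The conditional mean of either one is invariant under all orthogonal maps that fix the conditioned vectors, so it lies in their span. It also satisfies the linear equations that define $w_i^{V\cap V'}$, and therefore equals that vector. Thus
$$\mathbb E\langle w_i^V,w_i^{V'}\rangle=\frac1{2m-|V\cap V'|}=\sum_{Q\subseteq V\cap V'}\frac{|Q|!}{2m(2m-1)\cdots(2m-|Q|)} .$$
The last equality is Newton's forward-difference formula for $t\mapsto1/(2m-t)$. Expanding the square gives (16). ∎

**Lemma 6.** *For large $n$, if $|t-t_0|\le\rho$ and $1\le k\le D$, then*
$$|q(t;t_0)-\eta(t)|\le C\tau,\qquad |q^{(k)}(t;t_0)|\le C\sqrt\ell\,(2\omega)^{k-1}.$$
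*If also $|t|\le(1+\varepsilon)t_*+\tau$, both bounds hold with an extra factor $n^{-2}$.*

*Proof.* Write $\mathrm{sinc}\,t=\frac12\int_{-1}^1e^{\mathrm itv}dv$. Differentiating and then integrating by parts shows that $\mathrm{sinc}$ and all its derivatives are bounded by $\min(1,2/|t|)$. Since $\mathrm{sinc}\,t\ge1-t^2/6$, we have $\int\mathrm{sinc}(t/\tau)^{2\ell}dt\ge\tau/\sqrt\ell$. The product rule gives, for all $k\ge0$,
$$|K^{(k)}(t)|\le\frac{\sqrt\ell}{\tau}\,\omega^k\min(1,2\tau/|t|)^{2\ell}.$$
Consequently
$$\int|K^{(k)}|\le8\sqrt\ell\,\omega^k,\qquad \int_{|t|>4\tau}\frac{|t|}{\tau}\,|K^{(k)}(t)|\,dt\le Cn^{-2}\omega^k .$$

Let $\psi=\eta*K$. Since $\eta$ is $C$-Lipschitz and $\psi^{(k)}=\eta'*K^{(k-1)}$, we obtain $|\psi-\eta|\le C\tau$ and $|\psi^{(k)}|\le C\sqrt\ell\,\omega^{k-1}$ for all $k\ge1$. If $|t|\le(1+\varepsilon)t_*+\tau$, then $\eta$ vanishes within $4\tau$ of $t$, because $\tau=o(t_*)$. Only the tail of $K$ then contributes, and both bounds gain the factor $n^{-2}$.

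Finally, use Taylor's theorem and the inequality $x^j/j!\le2^{-j}e^{2x}$. For $0\le k\le D$,
$$|q^{(k)}(t;t_0)-\psi^{(k)}(t)|\le C\sqrt\ell\,\frac{\omega^D\rho^{D+1-k}}{(D+1-k)!}\le C\sqrt\ell\,(2\omega)^{k-1}e^{2\rho\omega}2^{-D}\le Cn^{-2}(2\omega)^{k-1}.$$
The last step uses $e^2<8$ and the definition of $D$. Since $(2\omega)^{-1}\le\tau$, the lemma follows. ∎

*Proof of Theorem 2.* We have $p=O(n)$, and Assumption 3 says that $sm=o(p)$. It follows that $s^5\ell^{12}=o(n^2)$, and then that
$$m=o(n),\qquad s\ell^6=o(m),\qquad (sL/m)^3=o(R).$$
Since $D\le C\ell^2\sqrt{ns/m}$, we also have $D=o(m)$ and $D\ell/n=o(\tau)$.

*Step 1: the surrogate is accurate.* The set $J$ is uniformly distributed and independent of the data of agents $2,\dots,n$. It misses $S$ with probability $1-O(sm/p)$. Condition on such a $J$. For these agents, the $w_i$ are then independent of all the labels and all the $\bar x_i$.

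Lemma 2 applies to both pilots. By Lemma 6, the entries of $G^A-\eta(z^A)$ are at most $C\tau$ on $U^A$ and at most $Cn^{-2}\tau$ elsewhere, whp. The same holds for $B$. Therefore
$$\|G^A-\eta(\beta_{J^c})\|^2+\|G^B-\eta(\beta_{J^c})\|^2=o_{\mathbb P}(R). \tag{17}$$
In view of (11), it remains to prove that $\|\sum_Vc_V\|^2=o_{\mathbb P}(R)$.

*Step 2: differences of the surrogate.* By sub-Gaussian tail bounds, whp all $|x_{ij}|$, $|\varphi_i^A|$ and $|\varphi_i^B|$ are at most $C\sqrt\ell$. Put $\alpha_{ij}=\varphi_i^Ax_{ij}/(I|N|)$, so that $|\alpha_{ij}|\le C\ell/n$.

For $Q\subseteq N$ define $\Delta_Q^A=\sum_{V\supseteq Q}G_V^A$. This vector is obtained from $G^A$ by subtracting, successively for each $i\in Q$, the value at $\varphi_i^A=0$. For $|Q|=k\in[1,D]$, the fundamental theorem of calculus gives
$$(\Delta_Q^A)_j=\Big(\prod_{i\in Q}\alpha_{ij}\Big)\int_{[0,1]^Q}q^{(k)}\Big(z_j^A-\sum_{i\in Q}t_i\alpha_{ij};\ \theta_j^A\Big)\,dt .$$
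The argument of $q^{(k)}$ is within $CD\ell/n\le\tau$ of $z_j^A$. By Lemma 2 it is then within $\rho$ of $\theta_j^A$. Lemma 6 gives
$$\|\Delta_Q^A\|_1\le(C\ell/n)^k(2\omega)^{k-1}\cdot C\sqrt\ell\,(3s+pn^{-2}).$$
Hence whp, simultaneously for all $i\ge2$ and all such $Q$,
$$(\bar x_i^{\mathsf T}\Delta_Q^A)^2\le\delta_k:=\frac{s^2}n\Big(\frac{C\ell^4}n\Big)^k. \tag{18}$$
The same bound holds for $B$. For $|Q|>D$ the differences vanish.

*Step 3: the cost of cancellation.* Condition on the labels and the $\bar x_i$, and apply Lemma 5 with $H=A\cup B$. The inner sum in (16) equals
$$-\bar x_i^{\mathsf T}\Delta^A_{Q\cup\{i\}}\ \ (i\in N),\qquad \bar x_i^{\mathsf T}(\Delta_Q^B-\Delta_Q^A)\ \ (i\in A),\qquad 0\ \ (i\in B).$$
The weight of a set of size $k$ is at most $k!/m^{k+1}$, and there are at most $n^k/k!$ such sets. For $1\le k\le D$, (18) gives the following bounds.

- The pairs with $i\in N\setminus Q$ and $|Q|=k-1$ contribute at most $(n/m)^k\delta_k$.
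- The pairs with $i\in Q$ and $|Q|=k$ contribute at most $(n/m)^k\delta_k$, since $k\le m$.
- The pairs with $i\in A$ and $|Q|=k$ contribute at most $4(n/m)^k\delta_k$.

Only the pairs with $i\in A$ and $Q=\emptyset$ remain. Let $\bar X_A$ have rows $\bar x_i^{\mathsf T}$ for $i\in A$. Whp, the conditional expectation of $\|\sum_Vc_V\|^2$ is at most
$$\frac1m\|\bar X_A(G^B-G^A)\|^2+\frac{6s^2}n\sum_{k\ge1}\Big(\frac{C\ell^4}m\Big)^k .$$
The second term is $O(s^2\ell^4/(nm))=o(R)$.

For the first term, a fixed $m\times6s$ Gaussian matrix has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. Since $s\log p=o(m)$, this holds whp for all such submatrices of $\bar X_A$. The entries of $G^B-G^A$ are at most $Cn^{-2}\tau$ outside $U^A\cup U^B$, a set of size at most $6s$. By (17), the first term is $o_{\mathbb P}(R)$.

The conditional Markov inequality now gives $\|\sum_Vc_V\|^2=o_{\mathbb P}(R)$, which proves the claim about Algorithm 2. Letting $\varepsilon\to0$ and using Proposition 1 and $c_{\rm all}=1/I$ gives $c_{\rm SP}=1/I$ under Assumption 3 with $\gamma<\infty$. If $\gamma\ge I/I_0$, including $\gamma=\infty$, the same conclusion follows from Theorem 1. ∎

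## References

[1] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[2] A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 2011.

[3] P. Bickel. One-step Huber estimates in the linear model. *JASA*, 1975.

[4] Y. Cai, C. Daskalakis and C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015.

[5] I. Caragiannis, A. Procaccia and N. Shah. Truthful univariate estimators. *ICML*, 2016.

[6] X. Chen, W. Liu, X. Mao and Z. Yang. Distributed high-dimensional regression under a quantile loss function. *JMLR*, 2020.

[7] Y. Chen, C. Podimata, A. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018. arXiv:1805.10693.

[8] R. Cummings, S. Ioannidis and K. Ligett. Truthful linear regression. *COLT*, 2015.

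[9] O. Dekel, F. Fischer and A. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 2010.

[10] D. Heitjan and D. Rubin. Ignorability and coarse data. *Annals of Statistics*, 1991.

[11] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

[12] A. Kipnis and J. Duchi. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 2022.

[13] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 1998.

[14] W. Liu, X. Mao and X. Zhang. Fast and robust sparsity learning over networks: a decentralized surrogate median regression approach. arXiv:2202.05498, 2022.

[15] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.

[16] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 2020.

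[17] M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 2020.

[18] J. Perote and J. Perote-Peña. Strategy-proof estimators for simple regression. *Mathematical Social Sciences*, 2004.

[19] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 2016.

[20] L. Wang. The $L_1$ penalized LAD estimator for high dimensional linear regression. *Journal of Multivariate Analysis*, 2013.
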